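# Optimal-Time Distributed Construction of Almost Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network constructors are protocols in which $n$ anonymous agents meet in random pairs and may form connections. Connor, Michail and Spirakis proved that, given a leader, a spanning tree of bounded degree can be built in $O(\log n)$ parallel time. On experimental evidence, they proposed that $(k-1,k)$-regular networks take polylogarithmic time for constant $k$ and polynomial time once $k$ exceeds $\log\log n$.

We prove that the optimal time is $\Theta(k+\log n)$ for all $3\le k\le\varepsilon n$, where $\varepsilon>0$ is an absolute constant. The problem therefore has no threshold at $\log\log n$. Our protocol has $O(k)$ states, is correct in every fair execution, and meets the bound in expectation and with high probability. With a leader its output is always connected. Without one the same time bound holds, and the output is connected with high probability if $k$ exceeds a large constant.

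For protocols that have a leader, may depend on $n$, and need only succeed with high probability, we also characterise the degree sets $D$ for which a connected network with all degrees in $D$ can be built in polylogarithmic time.

**Keywords:** population protocol, network constructor, almost regular network, optimal parallel time, leaderless protocol, lower bound

## 1 Introduction

In a *population protocol* [AAD+06], agents with little memory interact in pairs chosen by the environment. When the pairs are uniformly random, a small amount of memory can save a great deal of time. Stable leader election, for instance, needs linear parallel time with constantly many states [DS15], but only $O(\log n)$ expected time with $O(\log\log n)$ states [BGK20].

Michail and Spirakis [MS16] added the ability to create and remove connections, obtaining the *network constructors* model. They gave protocols for lines, rings, stars and regular networks. A prescribed pair meets only once every $\Theta(n)$ units of parallel time, so rigid targets are slow to build. Gąsieniec, Spirakis and Stachowiak [GSS23] showed that building a spanning line with high probability takes $\Theta(n\log n)$ parallel time.

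Connor, Michail and Spirakis [CMS20] asked which networks admit polylogarithmic time, and theirs is the work closest to ours. Assuming a leader, they built spanning trees with at most $k\ge2$ children per node in $O(\log n)$ time. They also showed that $k$-regular networks need $\Omega(n)$ time. For the intermediate case of degrees $k-1$ and $k$ they designed the *Cross-edges Tree* protocol. Their simulations suggested polylogarithmic time for fixed $k$ and a transition to polynomial time above $k=\log\log n$. They left open a formal bound, the effect of a wider range of degrees, the leaderless case, and an exact characterisation. We know of no earlier proof of a polylogarithmic bound for this problem, even for $k=3$.

A related line of research concerns random graph processes. Accepting every random edge whose endpoints both have degree below $d$ gives the $d$-process of Ruciński and Wormald [RW92]. Frieze, Krivelevich and Michaeli [FKM22] study a central builder who accepts or rejects random edges online (see also [Lic22, KL24]). For fixed $k$, they reach minimum degree $k$ by a greedy stage followed by a stage that repairs the remaining low degrees. We use the same two-stage outline. Their builder sees the whole graph and is limited by the total number of edges. Our agents see only each other's states, each must respect a degree cap, and $k$ may grow with $n$.

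### 1.1 Our Approach

Our main result, Theorem 1, is a protocol with a leader that builds a connected $(k-1,k)$-regular network in $O(k+\log n)$ time for every $3\le k\le\varepsilon n$. For constant $k$, near-regularity thus costs asymptotically no more than the spanning tree of [CMS20].

The protocol keeps the tree rule and the cross-edge rule of [CMS20] and adds delays. A node that reaches degree $k-1$ waits for $\Theta(k)$ interactions and then offers its last slot to a node that is still short of edges. By that time the total shortage is a small fraction of $n$, so linearly many offers remain available for ever. For large $k$, an additional short pause first brings the degrees closer together.

We obtain four further results.

- Without a leader, the time and degree guarantees still hold. The network is connected with high probability when $k$ is at least a large constant (Theorem 2).
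- The $(l,k)$-Regular Network problem has complexity $\Theta(l+\log n)$ whenever $k\ge3$ and $1\le l\le\varepsilon n-1$. Widening the gap $k-l$ gains only a constant factor (Theorem 3).
- If at most $s$ nodes may have degree $k-1$, the complexity is $\Theta(k+\log n+n/s)$. This holds for $3\le k\le n/C$ and $C\ln n\le s\le n/8$, where $C$ is a constant (Theorem 4).
- A connected network with all degrees in $D$ can be built in polylogarithmic time exactly when, for some polylogarithmic $K$, the set $D\cap[1,K]$ contains two consecutive integers and an integer at least 3 (Theorem 5).

The upper bounds in Theorems 4 and 5 use a leader, may depend on $n$, and are correct with high probability. All our lower bounds allow any number of states and the deletion of edges.

Section 2 gives the model and the probabilistic tools. Section 3 analyses the protocol, first for small and then for large $k$. Section 4 proves the lower bounds and the characterisation. Section 5 lists open problems.

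## 2 Preliminaries and Definitions

### 2.1 The model

**Definition 1.** A *network constructor* consists of a finite state set $Q$, an initial state, and a transition function $\delta:Q\times Q\times\{0,1\}\to Q\times Q\times\{0,1\}$. The third coordinate records whether the two interacting nodes are adjacent. In a protocol *with a leader*, one node starts in a distinguished state.

There are $n$ nodes and initially no edges. In each step the *uniform random scheduler* picks a uniformly random pair, in uniformly random order, and applies $\delta$. Only Lemma 12 uses the order. The output is the current graph on all $n$ nodes. An execution *stabilises* at the last step that changes this graph. *Parallel time* is the number of steps divided by $n$. An execution is *fair* if every configuration that can follow an infinitely recurring configuration also recurs infinitely often.

We fix any integer $\eta\ge3$, and say that an event holds *with high probability* (w.h.p.) if it has probability $1-O(n^{-\eta})$. Constants, including those in the protocols, may depend on $\eta$ but not on $k$ or $n$. Time bounds are for sufficiently large $n$.

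### 2.2 Problem definitions

*$(l,k)$-Regular Network* [CMS20]. Given $1\le l<k$, stabilise to a graph of maximum degree at most $k$ in which any two nodes of degree below $l$ are adjacent. We state connectivity separately.

*Connected $D$-Network.* Given $D=D(n)\subseteq\{1,\dots,n-1\}$, stabilise to a connected graph with all degrees in $D$.

In both problems any graph with the stated property is an acceptable output. We do not require every such graph to be obtainable.

### 2.3 Probabilistic tools

We prove upper bounds in continuous time. Each pair meets according to an independent Poisson process of rate $1/(n-1)$, so each node interacts at rate 1. A period of length $T\ge1$ contains at most $nT$ steps w.h.p. Upper bounds therefore carry over to parallel time.

We use the standard representation of a counting process as a unit-rate Poisson process run at its current rate. It gives two comparisons, neither of which requires conditioning on the event $\mathcal E$ involved.

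- If on $\mathcal E$ the rate is at least $\rho$ throughout an interval of length $\Delta$, then $\Pr[\mathcal E\text{ and at most }x\text{ jumps}]\le\Pr[\mathrm{Poi}(\rho\Delta)\le x]$.
- If on $\mathcal E$ the rate during the $s$th waiting time is at least $\rho_s$, then on $\mathcal E$ that waiting time is at most $E_s/\rho_s$. Here the $E_s$ are independent exponential variables of mean 1.

For $0\le z\le1/2$ we have $\mathbb E e^{zE_s}=1/(1-z)\le e^{2z}$. Markov's inequality for the exponential moment with parameter $j/2$ gives, for $1\le j\le n/2$,

$$
\Pr\Bigg[\sum_{s=j}^{n-j}\frac{E_s}{\min(s,n-s)}\ge x\Bigg]\le\exp\Big(2j\ln\frac{en}{j}-\frac{jx}{2}\Big).\tag{1}
$$

Set $\varepsilon=10^{-5}$. Until the end of Section 3, assume $3\le k\le\varepsilon n$ and put

$$
l=k-1,\qquad m=\lceil\varepsilon n/k\rceil,\qquad \Lambda=\ln(ek/\varepsilon).
$$

Then $mk\le2\varepsilon n$, $\ln(en/m)\le\Lambda$ and $\binom nm\le e^{m\Lambda}$. The next two lemmas concern only the scheduler. By the strong Markov property, time 0 in them may be any stopping time.

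**Lemma 1.** *Fix an interval of length $\Delta$ and a number $0<\lambda\le\Delta$ with $\lambda^2/\Delta\ge\max(12\Lambda,k^{1/10})$. Let $N_v$ count the interactions of $v$ in the interval. W.h.p., every set $U$ of $m$ nodes satisfies*
$$\Big|\sum_{v\in U}(N_v-\mathbb EN_v)\Big|<m\lambda .$$
*In particular, fewer than $m$ nodes have $N_v\ge\mathbb EN_v+\lambda$, and fewer than $m$ have $N_v\le\mathbb EN_v-\lambda$. The same holds if $N_v$ counts distinct partners.*

*Proof.* For fixed $U$, the quantity $\sum_{v\in U}N_v$ is a sum of independent Poisson or Bernoulli variables, one for each pair, with weights at most 2. Its variance is at most $2m\Delta$. By Bernstein's inequality, a deviation of $m\lambda$ has probability at most $2\exp(-m\lambda^2/(6\Delta))$. A union bound over $U$ gives at most $2\exp(-mk^{1/10}/12)$, and $mk^{1/10}\ge\varepsilon n^{1/10}$. ∎

Call a pair *fresh* in an interval $I$ if its first meeting after time 0 lies in $I$.

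**Lemma 2.** *Let $I\subseteq[0,(n-1)/2]$ be an interval of length $\Delta$, where $2\le\Delta\le b^3$ and $b\ge4\ln\Delta$. W.h.p., every set of $h=\lceil20bn/\Delta\rceil$ nodes contains more than $bh/2$ pairs that are fresh in $I$.*

*Proof.* Pairs are fresh independently, each with probability at least $e^{-1/2}\Delta/(n-1)\ge\Delta/(2n)$. The expected number in a fixed $h$-set is at least $5b(h-1)\ge4bh$. By the Chernoff bound, that set fails with probability at most $e^{-bh/2}$. There are at most $(en/h)^h\le\Delta^h\le e^{bh/4}$ sets, and $bh/4\ge5b^2n/\Delta\ge5n^{2/3}$. ∎

## 3 Optimal-time Protocols for $(k-1,k)$-Regular Networks

We give the protocol and prove it correct. We then show that few edges are missing after time $O(k)$, and that the remaining ones are supplied quickly.

### 3.1 The Delayed Donors protocol

Put $c=1/(96\eta)$ and $\gamma=4\Lambda/c+\sqrt k$, and let $k_0$ be a sufficiently large constant.

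- For $k\ge k_0$, put $w=\lceil k^{1/3}\rceil$, $a=l-w$, $M=\lceil k^{2/3}\rceil$ and $\tau=8k$.
- For $k<k_0$, put $a=0$ and $\tau=\lceil\gamma\rceil+\Delta_0$, and omit the parked and helper states below. Here $\Delta_0$ is a constant integer with $\Delta_0^{1/3}\ge\max(k_0,4\ln\Delta_0)$ and $20k_0\Delta_0^{-2/3}\le\varepsilon$.

In both cases $\tau=O(k)$ and $\tau\ge\max(\gamma,k,12\Lambda)$.

---

**Protocol 1** *Delayed Donors*

| State | Name | Degree |
|---|---|---|
| $F$ | free | $0$ |
| $X_d$, $0\le d<l$ | seeking | $d$ |
| $P_i$, $0\le i<k$ | parked | $a$ |
| $H_{d,i}$, $a\le d<l$, $0\le i<M$ | helper | $d$ |
| $S_i$, $0\le i<2\tau$ | sleeping | $l$ |
| $S_{2\tau}$ | donor | $l$ |
| $Z$ | full | $k$ |

Two non-adjacent nodes that meet become adjacent exactly in these cases:

1. one is free and the other is neither free nor full;
2. both are seeking;
3. one is seeking with degree below $a$ and the other is a helper;
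4. one is seeking and the other is a donor.

A node that gains an edge and now has degree $d$ enters the first applicable state in this list: $Z$ if $d=k$; $S_0$ if $d=l$; $P_0$ if $d=a$; $H_{d,i}$ if it was in $H_{d-1,i}$; otherwise $X_d$.

A parked, helper or sleeping node that interacts without gaining an edge increases its index $i$ by one. Here $P_k$ means $H_{a,0}$, and $H_{d,M}$ means $X_d$.

Nothing else changes. The leader starts in $X_0$ and all other nodes in $F$. In the *leaderless version*, all nodes start in $X_0$.

---

Since $wM=O(k)$, there are $O(k)$ states. Given $k$, the rules do not depend on $n$.

A *member* is a node that is not free. A member is *open* if it is not full. The *deficit* of a node of degree $d$ is $\max(l-d,0)$, and $\Phi(t)$ is the total deficit at time $t$. Two properties follow directly from the rules.

- **(A)** Every new edge has an endpoint whose degree was below $l$. The edge lowers $\Phi$ and leaves that endpoint open.
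- **(B)** The number of open nodes decreases only under rule 4, and then by one. Rule 1 may fill a node, but it also adds an open member.

**Lemma 3.** *Every fair execution of either version stabilises to a $(k-1,k)$-regular network, which is connected if there is a leader. From any reachable configuration, the expected parallel time to stabilise is $O(n^2k)$.*

*Proof.* No node returns to a state it has left, so there are $O(nk)$ state-changing steps. While such a step is possible, one occurs within $O(n^2)$ steps in expectation. This gives the time bound. By fairness, every execution reaches a configuration in which no change is possible.

In that configuration no node is parked, a helper or sleeping. By (A) some node is open, so by rule 1 no node is free. All nodes of degree below $l$ are thus seeking, and by rule 2 they are pairwise adjacent. With a leader, every other member joined through an edge to an earlier member, so the graph is connected. ∎

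With a leader, we let *time 0* be the first moment at which there are $m$ members, and call these members *early*. Without a leader, time 0 is the start and no node is early. In both versions, all non-early nodes are isolated at time 0.

**Lemma 4.** *W.h.p., time 0 occurs within time $O(\log n)$ of the start, at most $m$ nodes are free at time $\gamma$, and at least $n/250$ nodes are open at time $\tau$. In the leaderless version, at least $n-2m$ nodes are open at time $\tau$.*

*Proof.* A non-early node that becomes a donor by time $\tau$ has at least $2\tau$ interactions in $[0,\tau]$. By Lemma 1 with $\lambda=\Delta=\tau$, there are fewer than $m$ such nodes. Hence rule 4 is used at most $2m$ times up to time $\tau$. With (B), this proves the lemma for the leaderless version.

Suppose there is a leader. The edges created by rule 1 form a tree on the members. Call all other edges *cross edges*. Fix $s\le n/50$, and consider a configuration with at most $s$ members, of which $o\ge1$ are open. At most $o^2/2$ pairs would create a cross edge, and at least $o(n-s)$ would create a tree edge. A new edge is therefore a cross edge with probability at most $s/n$.

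Let $y=\lceil s/8\rceil$. If $y$ cross edges are created while there are at most $s$ members, then the first $y$ of them are among the first $s+y$ edges. This has probability at most
$$\binom{s+y}{y}\Big(\frac sn\Big)^y\le\Big(\frac{25s}{n}\Big)^{s/8}.$$
These bounds sum to $O(n^{-\eta})$ over $48\eta\le s\le n/50$, as one sees by splitting the sum at $\sqrt n$.

A tree on $s$ nodes has at most $s/2$ nodes of degree 3 or more. A full node is one of these or lies on a cross edge. So w.h.p. at least $s/4$ nodes are open whenever there are $s$ members and $48\eta\le s\le n/50$. For smaller $s$, at least one node is open by (A).

Once there are $\lfloor n/50\rfloor$ members, (B) keeps at least $\lfloor n/50\rfloor/4-2m\ge n/250$ nodes open up to time $\tau$. Consequently, up to time $\tau$, the number $s$ of members grows at rate at least $c\min(s,n-s)$.

Inequality (1) with $j=1$ now shows that time 0 occurs within $O(\log n)$. With $j=m$ and $x=c\gamma$, it shows that at most $m$ nodes are free at time $\gamma$, except with additional probability $e^{-cm\sqrt k/2}\le e^{-c\varepsilon\sqrt n/2}$. Since $\gamma\le\tau$, the bound on open nodes applies at time $\tau$. ∎

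If two non-early nodes are seeking throughout $I$ and their pair is fresh in $I$, then they gain a common edge in $I$. Under the hypotheses of Lemma 2, we therefore have w.h.p.:

> **(G)** At most $20bn/\Delta$ non-early nodes are seeking throughout $I$ and gain at most $b$ edges in $I$.

Indeed, $h$ such nodes would gain more than $bh$ in total degree.

In the proofs below we work on the intersection of the constantly many high-probability events obtained so far.

### 3.2 Bounded $k$

**Lemma 5.** *If $k<k_0$, then $\Phi(\tau)\le5\varepsilon n$ w.h.p.*

*Proof.* A node with positive deficit at time $\tau$ is early, or free at time $\gamma$, or seeking throughout $I=[\gamma,\gamma+\Delta_0]$. Apply (G) with $b=\Delta_0^{1/3}\ge k$. This gives $\Phi(\tau)\le2mk+20k\Delta_0^{-2/3}n\le5\varepsilon n$. ∎

### 3.3 Large $k$

The argument of Lemma 5 needs an interval of length at least of order $k^2$, because a seeking node may lack about $k$ edges. For large $k$ we first reduce almost all deficits to $O(k^{3/5})$, and then to $w$.

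Throughout this subsection $k\ge k_0$. Inequalities between powers of $k$ and $\ln k$ hold by the choice of $k_0$. Put $W=k^{3/5}$, so that $\gamma\le W$ and $w\le W$.

The expected number of distinct partners of a node in time $t$ is
$$\mu(t)=(n-1)\big(1-e^{-t/(n-1)}\big).$$
Define $t_0$ by $\mu(t_0)=a-W$. Since $t/2\le\mu(t)\le t$ for $t\le n-1$, we have $k/2\le t_0\le2k$.

**Lemma 6.** *W.h.p., at time $t_0$ all but at most $\varepsilon n$ nodes are non-early and seeking with degree in $[a-6W,a)$. The remaining nodes have total deficit at most $32\varepsilon n$.*

*Proof.* Call a node *bad* if one of the following holds, and *good* otherwise:

- it is early, or it is free at time $\gamma$;
- it has at least $a$ distinct partners in $[0,t_0]$;
- it has at most $a-3W$ distinct partners in $[\gamma,t_0]$.

We have $\mu(t_0-\gamma)\ge\mu(t_0)-\gamma\ge a-2W$. By Lemma 4, and Lemma 1 with $\lambda=W$, there are at most $4m$ bad nodes.

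For a good node $v$, let $b_v$ be its number of distinct bad partners in $[0,t_0]$. Cover the bad nodes by four $m$-sets and use the sum bound of Lemma 1. This gives $\sum_v b_v\le4m(\mu(t_0)+W)\le4mk$.

Good nodes have degree below $a$ at time $t_0$, so they are seeking throughout $[\gamma,t_0]$. Any two of them that meet in this interval are adjacent afterwards. Hence a good node $v$ has degree at least $a-3W-b_v$ at time $t_0$, and it has the required degree if $b_v\le3W$.

At most $4mk/(3W)$ good nodes have $b_v>3W$, and each has deficit at most $w+3W+b_v\le3b_v$. Together with the bad nodes, this makes at most $4m+4mk/(3W)\le\varepsilon n$ nodes. Their total deficit is at most $4mk+12mk\le32\varepsilon n$. ∎

Call a node *typical* if it is non-early and, at time $t_0$, seeking with degree in $[a-6W,a)$.

**Lemma 7.** *W.h.p., fewer than $m$ typical nodes have degree below $a$ at time $4k$.*

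*Proof.* We first show that at least $n/2$ nodes are helpers throughout the interval
$$J=[\,t_0+k+M/5,\ \ t_0+k+9M/10\,].$$

Let $t_1=t_0+M/10$. By (G) on $[t_0,t_1]$ with $b=6W$, all but $1200Wn/M\le\varepsilon n$ typical nodes become parked in $(t_0,t_1]$. At most $m$ of these gain an edge while parked, since such an edge needs a free node.

Apply Lemma 1 three times with $\lambda=M/10$. All but $3m$ nodes have

- fewer than $k$ interactions in $[t_0,\,t_0+k/2]$;
- at least $k$ interactions in $[t_1,\,t_1+k+M/10]$;
- fewer than $k+M$ interactions in $[t_0,\,t_0+k+9M/10]$.

So at least $n-2\varepsilon n-4m$ nodes become helpers after time $t_0+k/2$ and no later than the start of $J$, with timers that do not expire before $J$ ends. Such a node is a helper throughout $J$ unless it gains $w$ edges as a helper.

To bound how often that happens, let $\Psi=\sum_v\max(a-\deg v,0)$. By (G) on $[t_0,t_0+k/2]$ with $b=6W$, at most $240Wn/k$ typical nodes have degree below $a$ at time $t_0+k/2$. At that time, therefore,
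$$\Psi\le1440\,k^{1/5}n+32\varepsilon n\le wn/10 .$$
Every edge gained by a helper has its other endpoint below degree $a$, so it lowers $\Psi$. Hence at most $n/10$ of our nodes gain $w$ edges as helpers, and at least $n/2$ remain helpers throughout $J$.

During $J$, a typical node of degree below $a$ thus gains edges to helpers at rate at least $(n/2-k)/(n-1)\ge1/3$. Fix a set $U$ of $m$ nodes, and suppose all of them are typical and still below degree $a$ when $J$ ends. Then edges between $U$ and helpers appeared at rate at least $m/3$ throughout $J$, yet fewer than $6Wm$ appeared.

The comparison Poisson variable has mean $7Mm/30\ge12Wm$, so this event has probability at most $e^{-Mm/40}$. A union bound over $U$ gives $e^{m\Lambda-Mm/40}\le e^{-Mm/80}$, and $Mm\ge\varepsilon n^{2/3}$. Finally, $J$ ends before time $4k$. ∎

**Lemma 8.** *If $k\ge k_0$, then $\Phi(\tau)\le37\varepsilon n$ w.h.p.*

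*Proof.* Within $k+M+w\le2k$ interactions of reaching degree $a$, a node leaves the parked and helper states for good. By Lemma 1 with $\lambda=k$, all but $m$ nodes have more than $2k$ interactions in $[4k,7k]$.

Combine this with Lemma 7. With at most $2m$ exceptions, a typical node with positive deficit at time $8k$ is seeking, with degree at least $a$, throughout $[7k,8k]$. By (G) with $b=w$, there are at most $20wn/k$ such nodes, and each has deficit at most $w$. Hence
$$\Phi(8k)\le32\varepsilon n+2mk+20w^2n/k\le37\varepsilon n. \qquad∎$$

### 3.4 Completing the network

**Lemma 9.** *W.h.p., from time $5\tau$ onwards there are always at least $n/500$ donors, and at least $n/2$ in the leaderless version. Moreover, w.h.p. every node has degree at least $l$ by time $O(k+\log n)$.*

*Proof.* By Lemmas 5 and 8, $\Phi(\tau)\le37\varepsilon n$. So all but $37\varepsilon n$ of the nodes open at time $\tau$ have degree exactly $l$. By (A), at most $37\varepsilon n$ of those ever gain another edge. By Lemma 1 with $\lambda=2\tau$, all but $m$ nodes have more than $2\tau$ interactions in $[\tau,5\tau]$.

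Thus all but $75\varepsilon n$ of the nodes open at time $\tau$ are donors at all times from $5\tau$ onwards. Lemma 4 gives the stated numbers.

After time $5\tau$, a free or seeking node gains an edge at rate at least $(n/500-k)/(n-1)\ge1/1000$. A parked node or helper changes state at every interaction. A node changes state at most $3k$ times before reaching degree $l$. The probability that the donor bound holds but a given node is below degree $l$ at time $5\tau+x$ is therefore at most $\Pr[\mathrm{Poi}(x/1000)\le3k]$. This is at most $n^{-\eta-1}$ for a suitable $x=O(k+\log n)$. A union bound over the nodes finishes the proof. ∎

**Theorem 1.** *Let $3\le k\le\varepsilon n$. With a leader, Protocol 1 uses $O(k)$ states and stabilises to a connected $(k-1,k)$-regular network in every fair execution. Its parallel time is $O(k+\log n)$, both w.h.p. and in expectation. W.h.p., every node has final degree $k-1$ or $k$.*

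*Proof.* Correctness is Lemma 3. By Lemmas 4 and 9, w.h.p. all degrees lie in $\{k-1,k\}$ within time $O(k+\log n)$ of the start. By (A), no edge is created afterwards. By Lemma 3, the failure event adds $O(n^{-\eta}\cdot n^2k)=O(1)$ to the expectation. ∎

### 3.5 Removing the leader

**Theorem 2.** *For $3\le k\le\varepsilon n$, the leaderless version satisfies all conclusions of Theorem 1 other than connectivity. There is a constant $k_1$ such that, if also $k\ge k_1$, its output is connected w.h.p.*

*Proof.* Lemmas 3–9 cover both versions, which gives the first claim. For the second, take $k_1\ge k_0$ large and put $\beta=10^{-3}$.

*Large cuts.* The interval $[\gamma,t_0]$ has length at least $k/4$. Two fixed disjoint sets of at least $\beta n/2$ nodes each have no meeting between them in this interval with probability at most $e^{-\beta^2nk/16}$. There are at most $3^n$ such pairs of sets, so w.h.p. every pair has a meeting.

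In the proof of Lemma 6, at most $4m\le\beta n/2$ nodes are bad, and good nodes that meet in $[\gamma,t_0]$ become adjacent. Hence every cut with more than $\beta n$ nodes on each side is crossed by an edge.

*Small components.* W.h.p. the final minimum degree is at least $l$. A component $U$ of size $s\le\beta n$ then has $s\ge k$ and at least $ls/2$ edges. Let $y=\lceil ls/4\rceil$. At least $y$ of its edges are created by time $5\tau=40k$, or at least $y$ are created later.

For fixed $U$, the probability that $y$ pairs inside $U$ meet by time $40k$ is at most
$$\binom{\binom s2}{y}\Big(\frac{40k}{n-1}\Big)^y\le\Big(\frac{400s}{n}\Big)^{y}.$$

After time $40k$ there are at least $n/2$ donors, and every new edge has a seeking endpoint. Suppose $U$ contains $x$ seeking nodes. Then at most $xs$ pairs would create an edge inside $U$, and at least $x(n/2-s-k)\ge xn/3$ would create an edge leaving $U$. So the probability that the donor bound holds and the first $y$ later edges touching $U$ all lie inside $U$ is at most $(3s/n)^y$.

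Summing over $U$, and using $400s/n\le0.4$, we obtain for large $k_1$
$$\sum_{k\le s\le\beta n}2\Big(\frac{en}{s}\Big)^s\Big(\frac{400s}{n}\Big)^{ls/4}\le\sum_{k\le s\le\beta n}2\Big(\frac{400s}{n}\Big)^{s}=O(n^{-\eta}).$$
A disconnected graph has either a component of size at most $\beta n$ or an uncrossed cut with both sides larger than $\beta n$. We have excluded both. ∎

## 4 Time Thresholds for Degree-Constrained Networks

The lower bounds in this section count discrete steps. They bound the first time at which the graph has the required property. They hold for any state set and any initial node states, and they allow edge deletions.

### 4.1 $(l,k)$-Regular networks

The logarithmic bound is the usual coupon-collector obstruction, used for spanning networks in [MS16].

**Lemma 10.** *With probability $1-o(1)$, at least two nodes have no interaction up to parallel time $(\ln n)/4$.*

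*Proof.* In $N=\lfloor n\ln n/4\rfloor$ steps, a given node is untouched with probability $p=(1-2/n)^N=\Theta(n^{-1/2})$. Two given nodes are both untouched with probability $\big(\frac{(n-2)(n-3)}{n(n-1)}\big)^N\le p^2$. The number of untouched nodes thus has mean $\Theta(\sqrt n)$ and variance at most its mean. Apply Chebyshev's inequality. ∎

**Theorem 3.** *Let $1\le l<k$, $k\ge3$ and $l+1\le\varepsilon n$. With or without a leader, the optimal parallel time for the $(l,k)$-Regular Network problem is $\Theta(l+\log n)$, w.h.p. and in expectation. With a leader, this remains true when connectivity is required.*

*Proof.* Let $k'=\max(l+1,3)$. Every $(k'-1,k')$-regular network is $(l,k)$-regular, so Theorems 1 and 2 give the upper bound.

An $(l,k)$-regular network has at most one isolated node, so Lemma 10 gives $\Omega(\log n)$. Its nodes of degree below $l$ form a clique, so there are at most $l$ of them. It therefore has at least $(n-l)l/2\ge nl/4$ edges, and each step adds at most one. ∎

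### 4.2 Approaching exact regularity

The linear lower bound of [CMS20] rests on the last change requiring one particular pair. The next lemma is a quantitative form of that idea.

**Lemma 11.** *Let $D$ be a set of positive integers, no two consecutive, and let $s\ge0$ be an integer with $4(s+1)<n$. For any protocol, the probability that at some point up to parallel time $T$ at most $s$ nodes have degree outside $D$ is at most $16(s+1)T/n$.*

*Proof.* Let $r=s+1$, and let $B$ be the number of nodes with degree outside $D$. Initially $B=n$, and a step changes $B$ by at most 2. A node with degree in $D$ leaves $D$ when an incident edge changes. So $B$ can decrease only if both interacting nodes are counted by $B$.

Call a step *useful* if it starts with $B\le4r$ and decreases $B$. Each step is useful with probability at most $(4r/n)^2$. The expected number of useful steps up to time $T$ is thus at most $16r^2T/n$.

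Suppose $B$ reaches $s$ or less, and consider the last earlier step that starts above $4r$. It ends at $4r-1$ or more. A further drop of at least $3r$ follows, which needs at least $r$ useful steps. Markov's inequality gives the claim. ∎

**Theorem 4.** *There is a constant $C$ such that the following holds for $3\le k\le n/C$ and integers $C\ln n\le s\le n/8$. Consider protocols with a leader that may depend on $n$, $k$ and $s$. The optimal parallel time to build w.h.p. a connected network with degrees in $\{k-1,k\}$, and at most $s$ nodes of degree $k-1$, is $\Theta(k+\log n+n/s)$.*

*Proof.* The lower bound follows from the proof of Theorem 3 and from Lemma 11 with $D=\{k\}$.

For the upper bound, measure continuous time from the start. Let $T=\lceil C_1(k+\ln n+n/s)\rceil$, with $C_1\ge16$ so large that w.h.p. Protocol 1 has all degrees in $\{k-1,k\}$ by time $T$. Each node also counts its interactions, up to $8T$. We add one rule: two non-adjacent nodes of degree $k-1$, both with counts in $[2T,8T)$, connect and become full.

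By Chernoff bounds, w.h.p. no count reaches $2T$ by time $T$, all counts lie in $[2T,8T)$ throughout $[3T,4T]$, and all reach $8T$ by time $10T$. So Protocol 1 finishes undisturbed, and the graph is stable by time $10T$.

Choose $C$ large enough that $4T/(n-1)\le1/16$. For a fixed set of $u$ nodes, at least half of its $q=\binom u2$ pairs meet by time $4T$ with probability at most $2^q16^{-q/2}=2^{-q}$. Since $s\ge C\ln n$, w.h.p. this happens for no set with $u>s$.

Hence, during $[3T,4T]$, while $u>s$ nodes have degree $k-1$, the new rule fires at rate at least $u(u-1)/(4n)$. The time needed to reach $u\le s$ is bounded by
$$Y=\sum_{u>s}\frac{4nE_u}{u(u-1)}.$$
As in (1), $\mathbb E e^{s^2Y/(8n)}\le\exp\big(\sum_{u>s}\frac{s^2}{u(u-1)}\big)=e^s$. Thus $\Pr[Y\ge16n/s]\le e^{-s}$, and $16n/s\le T$. ∎

### 4.3 Characterisation of degree sets

Call a set of positive integers *flexible* if it contains two consecutive integers and some integer at least 3. Let $\kappa(D)$ be the least $K$ for which $D\cap[1,K]$ is flexible, or $\infty$ if there is none.

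If $\kappa=\kappa(D)$ is finite, there are two possibilities. Either $\kappa\ge3$ and $\{\kappa-1,\kappa\}\subseteq D$, or $\kappa\ge4$ and $\{1,2,\kappa\}\subseteq D$. Theorem 1 handles the first, and the next lemma handles the second.

**Lemma 12.** *For $4\le d\le n^{1/3}$, there is a protocol with a leader, depending on $n$ and $d$, that w.h.p. builds a spanning tree with degrees in $\{1,2,d\}$ in $O(d\log n)$ parallel time.*

*Proof.* Let $T=\lceil C_2d\ln n\rceil$ for a large constant $C_2$. A node that has had $x$ interactions is in phase $\min(3,\lfloor x/(4T)\rfloor)$. The edge rule of a phase applies only when both nodes are in that phase. By Chernoff bounds, w.h.p. all nodes are in phase $i$ throughout $[(4i+1)T,(4i+3)T]$, for $i=0,\dots,3$. It suffices to show that each phase completes its task in $O(d\log n)$ time.

*Phase 0.* Let $j=\lceil\log_2(4d)\rceil$. A node becomes a *hub* if it is the leader, or if it comes first in the order in each of its first $j$ interactions. The latter has probability $2^{-j}\in(1/(8d),1/(4d)]$. Given the sequence of unordered pairs, the number $n'$ of hubs depends on at most $nj$ independent orderings, and each affects at most two nodes. By the bounded differences inequality, $n/(16d)\le n'\le n/(2d)$ except with probability $e^{-\Omega(n/(d^2j))}$.

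*Phase 1.* The hubs grow a tree from the leader, as in [CMS20]: a hub outside the tree attaches to a tree hub of degree below 3. At least half of the tree hubs are eligible. A tree of size $s$ therefore grows at rate at least $s(n'-s)/(2n)\ge\min(s,n'-s)/(64d)$. By (1), with $n'$ in place of $n$, it spans the hubs in $O(d\log n)$ time w.h.p.

*Phase 2.* Each hub attaches isolated non-hubs until its degree is $d$. The tree has at most $dn'\le n/2$ nodes, so each unfinished hub gains edges at rate at least $1/2$. This takes $O(d+\log n)$ time w.h.p. Since $d\ge4$, the tree now has at least $n'$ leaves, all of them non-hubs.

*Phase 3.* An isolated node attaches to any leaf it meets. This preserves the number of leaves, so each isolated node attaches at rate at least $1/(16d)$. All attach within $O(d\log n)$ time w.h.p.

At the end, hubs have degree $d$ and all other nodes have degree 1 or 2. ∎

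**Theorem 5.** *Let $D=D(n)$ and $\kappa=\kappa(D)$. Any protocol that builds a connected $D$-network by parallel time $T$ with probability at least $1/2$ has*
$$T=\Omega(\min(\kappa,n)+\log n).$$
*For protocols with a leader that may depend on $n$, the Connected $D$-Network problem can be solved w.h.p. in polylogarithmic parallel time if and only if $\kappa\le(\log n)^{O(1)}$.*

*Proof.* Theorem 1 and Lemma 12 give the upper bound, so it remains to prove the lower bound.

Put $K=\min(\kappa,n)$. Lemma 10 gives $\Omega(\log n)$, so we may assume $K\ge\log_2n$. Up to parallel time $K/200$, a node has at most $K/100$ interactions in expectation. It has $K$ or more with probability at most $(e/100)^K$. So with probability $1-o(1)$ all degrees stay below $K$. A $D$-network built by then has its degrees in $D'=D\cap[1,K-1]$, which is not flexible.

If $D'$ has no two consecutive elements, apply Lemma 11 to $D'$ with $s=0$. Otherwise $D'=\{1,2\}$. A connected $D'$-network is then a path or a cycle, and we apply Lemma 11 to $\{2\}$ with $s=2$. In both cases, the probability of success by time $K/200$ is at most $48/200+o(1)<1/2$. ∎

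## 5 Conclusions

For $3\le k\le\varepsilon n$, the optimal time to build a $(k-1,k)$-regular network is $\Theta(k+\log n)$. The slowdown observed in [CMS20] above $k=\log\log n$ is therefore not inherent in the problem. Our bounds are asymptotic, with large constants, and we make no claim about the running time of the Cross-edges Tree protocol itself.

Several questions remain. Theorem 2 leaves open leaderless connectivity for small $k$, and leaderless connectivity in every fair execution. We do not know whether the optimal time can be reached with $o(k)$ states, or what the optimal time is when $k$ is close to $n$. Finally, Theorem 5 covers families defined by connectivity and permitted degrees. A characterisation for arbitrary graph families is still open.
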